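# THE OPTIMAL TIMESTEP EXPONENT OF SPIKING LISTA WITH FREE WEIGHTS FOR IDENTIFIABLE INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiking LISTA (S-LISTA) reconstructs a signal from a dictionary whose coefficients are signed spike counts over $T$ timesteps. Each coefficient has resolution of order $1/T$, and the existing reconstruction guarantee has the same order. We determine how far this order can be improved without changing the architecture, the neuron, or the rate code. Fix a full-rank dictionary and a sensing matrix that distinguishes the sparse signals. With freely chosen real weights, scales, and depth, the optimal noiseless worst-case signal error is $\Theta(T^{-\sigma})$, where $\sigma$ is the fractional base-packing number of the dictionary. For $D$ atoms in general position in $\mathbb R^d$, this is the redundancy $D/d$. The lower bound already holds for 1-sparse signals. The upper bound is attained at depth polynomial in $T$. Under the coherence condition of the original analysis, depth $O(\log T)$ gives error $O((\log T/T)^\sigma)$. Both constructions are stable under measurement noise. We also show that the order cannot beat $1/T$ if the output uses linearly independent atoms, or if a rational dictionary is read out with one common scale. The results assume exact arithmetic, and their constants depend on the inverse problem.

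## 1 INTRODUCTION

Learned ISTA (LISTA) solves sparse inverse problems with a fixed number of trainable thresholding layers (Gregor & LeCun, 2010). Anonymous (2026) obtains a spiking version, S-LISTA, by implementing each threshold with a Signed Soft-Threshold Integrate-and-Fire (SST-IF) unit. The unit runs for $T$ timesteps and returns a signed spike count times a scale. The number $T$ governs both latency and the bound on synaptic operations, so the decay of the error in $T$ sets the price of accuracy.

That work bounds the spiking error by $O(1/T)$ at fixed depth. It shows that this order is exact for one unit, and remarks that improving it calls for another temporal code or other neuron parameters. The object being reconstructed, however, is the signal obtained by applying a dictionary to the coefficients. When the dictionary is overcomplete, rounding errors in different coefficients can cancel. S-LISTA also gives every coordinate its own scale, a feature introduced to limit saturation. We show that these two features together change the order of convergence.

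We make three contributions, all for a fixed problem with a full-rank dictionary. First, we prove that every S-LISTA network has worst-case signal error $\Omega(T^{-\sigma})$, where $\sigma$ depends only on which sets of atoms are linearly independent. Second, we attain this order with the unmodified S-LISTA iteration and free real weights, whenever the noiseless measurements determine the sparse signal. Under the usual coherence condition, logarithmic depth suffices up to a factor $(\log T)^\sigma$. Third, we identify two restrictions, sparse outputs and bounded fixed-point readout weights, each of which restores the $1/T$ barrier.

## 2 RELATED WORK

**Unfolded and spiking sparse recovery.** Chen et al. (2018) prove linear convergence of LISTA by an induction that excludes false positives. Anonymous (2026), the closest work, combines their theorem with the firing-rate estimate from ANN-to-SNN conversion (Rueckauer et al., 2017). Our logarithmic-depth construction applies the induction of Chen et al. to a sparse estimate that the network represents only implicitly. Tang et al. (2017) analyze recurrent spiking solvers. Fang et al. (2026) use the name S-LISTA for a different model, which accumulates spikes across layers and reads out a membrane potential. That readout falls outside our lower bound. Boerlin et al. (2013) use redundant spiking populations to improve precision as the number of neurons grows. Here the width is fixed and $T$ grows.

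**Redundant quantization and Diophantine approximation.** Approximation by quantized combinations of frame vectors is studied by Casazza et al. (2007) and Chou & Güntürk (2016). The latter give the volume bound $L^{-D/d}$ for covering a ball with $L$ levels per coefficient. By designing dual frames for Gaussian measurements, they achieve exponents $\lfloor D/d\rfloor$ and, at large redundancy, $(1-\eta)D/d$, with explicit constants. Our lower bound adapts the volume argument to sparse inputs and arbitrary dictionaries. Our upper bound keeps the given dictionary, reaches the exact fractional exponent, and is computed by S-LISTA from compressed measurements.

Luu et al. (2018) exploit random mismatch between redundant components to refine scalar converters, and our random scales play a similar role. Aka et al. (2018) relate the homogeneous Diophantine exponents of manifolds of matrices to rank obstructions. Lemma 3 is a covering statement in that spirit, proved by the classical combination of a measure estimate and transference (Cassels, 1957; Banaszczyk, 1993).

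## 3 METHOD

**Notation.** We write $[D]=\{1,\dots,D\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. The dictionary $\mathbf D\in\mathbb R^{d\times D}$ has rank $d$ and nonzero columns $\mathbf d_j$, called atoms. The sensing matrix is $\mathbf A\in\mathbb R^{m\times d}$, and $\mathbf G=\mathbf{AD}$ has columns $\mathbf g_j$. The sparsity is $s\ge1$. Unless stated otherwise, positive constants $c,C$ and those in asymptotic notation depend only on $(\mathbf A,\mathbf D,s)$.

### 3.1 MOTIVATION

The signal is $\mathbf x^\star=\mathbf D\mathbf c^\star$ and the measurement is $\mathbf y=\mathbf A\mathbf x^\star+\boldsymbol\varepsilon$. The admissible pairs form the class
$$\mathbb X(B,s,\delta)=\{(\mathbf c^\star,\boldsymbol\varepsilon):\|\mathbf c^\star\|_\infty\le B,\ \|\mathbf c^\star\|_0\le s,\ \|\boldsymbol\varepsilon\|_1\le\delta\}.$$

We use the model of Anonymous (2026). A neuron starts at potential $0$ and adds a constant drive $x$ at each timestep. If the potential then exceeds $1$, the neuron spikes and subtracts $1$. Let $\rho_T(x)$ be its spike count over $T$ steps, divided by $T$. The SST-IF unit is
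$$\mathcal T^{\rm snn}_{\theta,M,T}(z)=M\rho_T\Big(\frac{z-\theta}{M}\Big)-M\rho_T\Big(\frac{-z-\theta}{M}\Big).$$
An S-LISTA network of depth $K$ computes
$$\mathbf c^{(k+1)}=\mathcal T^{\rm snn}_{\theta^{(k)},\mathbf M^{(k)},T}\Big(\mathbf c^{(k)}+(\mathbf W^{(k)})^\top(\mathbf y-\mathbf G\mathbf c^{(k)})\Big),\qquad \mathbf c^{(0)}=\mathbf 0,\tag{1}$$
coordinatewise. Its parameters are $\mathbf W^{(k)}\in\mathbb R^{m\times D}$, $\theta^{(k)}\ge0$, and positive scale vectors $\mathbf M^{(k)}$. Its *error* is
$$\sup_{\mathbb X(B,s,\delta)}\|\mathbf D\mathbf c^{(K)}-\mathbf x^\star\|.$$

A single coefficient takes at most $2T+1$ values, while the reconstruction can take up to $(2T+1)^D$ values in $\mathbb R^d$. The question is how evenly these values can be spread, and whether (1) can find the right one.

### 3.2 THE REDUNDANCY EXPONENT

For a proper linear subspace $V\subsetneq\mathbb R^d$, only atoms outside $V$ can move the reconstruction in the directions orthogonal to $V$. The smallest number of such atoms per dimension is
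$$\sigma=\sigma(\mathbf D):=\min_{V\subsetneq\mathbb R^d}\frac{|\{j:\mathbf d_j\notin V\}|}{d-\dim V}.\tag{2}$$
The atoms span $\mathbb R^d$, so $\sigma\ge1$. Taking $V=\{\mathbf 0\}$ gives $\sigma\le D/d$. By Edmonds (1965), $\lfloor\sigma\rfloor$ is the largest number of disjoint bases among the atoms, and $\sigma$ is called the fractional base-packing number. Our proofs use only (2).

We call the problem **identifiable** if
$$\mathbf G\mathbf e=\mathbf 0\ \text{ and }\ \|\mathbf e\|_0\le2s\quad\Longrightarrow\quad\mathbf D\mathbf e=\mathbf 0.\tag{3}$$
If (3) fails, two distinct admissible signals share a measurement, and no method has vanishing error. The condition holds for almost every $\mathbf A$ when $m\ge2s$, and it allows coherent dictionaries.

### 3.3 THEORETICAL ANALYSIS

We state the results here and prove them in Appendix A.

**Optimal order.** The exponent (2) gives both a lower bound and a matching construction.

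**Theorem 3.1 (Optimal timestep exponent).** *Let $T\ge1$, $B>0$, and $\delta\ge0$.*

*(a) Every S-LISTA network has error at least $cBT^{-\sigma}$. More generally, if no last-layer unit emits more than $N\ge1$ spikes on any admissible noiseless 1-sparse input, then the worst-case error on these inputs is at least $cBN^{-\sigma}$. Here $c$ depends only on $\mathbf D$.*

*(b) If the problem is identifiable, there is an S-LISTA network of depth at most $CT^C$, with all $\theta^{(k)}=0$, whose error is at most $C(BT^{-\sigma}+\delta)$.*

For a noiseless identifiable problem, the least number of timesteps that gives error $\epsilon$ is therefore $\Theta((B/\epsilon)^{1/\sigma})$ as $\epsilon/B\to0$.

The upper bound has two ingredients. The first is that random coordinate scales make the possible reconstructions $O(BT^{-\sigma})$-dense in a ball containing the signals. The second is a way to reach these reconstructions with (1). This requires adding a long integer vector to the spike counts exactly, although each unit rounds separately.

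To do so, we overwrite one unit with a digit read from the residual and broadcast that digit to the other units. We then recover the overwritten value from the residual. Reserving a unit for this purpose would lower the exponent of a generic overcomplete dictionary to $(D-1)/d$. Borrowing occupied memory and restoring it is reminiscent of catalytic computation (Buhrman et al., 2014).

**Logarithmic depth.** Under the coherence hypothesis of Anonymous (2026, Theorem 3.1), far fewer layers are needed.

**Theorem 3.2 (Near-optimal order at logarithmic depth).** *Suppose there are vectors $\mathbf w_i$ with $\mathbf w_i^\top\mathbf g_i=1$ and $|\mathbf w_i^\top\mathbf g_j|\le\mu$ for $i\ne j$, where $0\le\gamma:=\mu(2s-1)<1$. For every $T\ge2$, $B>0$, and $\delta\ge0$, there is an S-LISTA network of depth at most $C\log T$ whose error is at most*
$$C\Big[B\Big(\frac{\log T}{T}\Big)^{\sigma}+\delta\Big].$$

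**Spike-count interpretation.** A network emits at most $KDT$ spikes. Assume the hypothesis of Theorem 3.2 and $\delta=0$. By the two theorems, the optimal worst-case total spike count for small error $\epsilon$ lies between
$$c(B/\epsilon)^{1/\sigma}\qquad\text{and}\qquad C(B/\epsilon)^{1/\sigma}\log^2(B/\epsilon).$$

**Obstructions.** The next result shows what a network must give up to beat $1/T$.

**Proposition 3.3 (Two $1/T$ barriers).** *Consider any S-LISTA network.*

*(a) If, on every admissible noiseless 1-sparse input, the atoms indexed by $\operatorname{supp}\mathbf c^{(K)}$ are linearly independent, then the error is at least $cB/T$.*

*(b) If $\mathbf D\operatorname{diag}(\mathbf M^{(K-1)})$ is a real multiple of an integer matrix with entries in $[-q,q]$, then the error is at least $B\|\mathbf d_1\|_\infty/(2qDT+1)$.*

Part (a) covers every network without false positives. By part (b), a fixed-point readout with a common unit needs $(\sigma-1)\log_2T-O(1)$ bits per weight to reach the optimal order.

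## 4 EXAMPLES AND RESULTS

### 4.1 Dictionaries in general position

Suppose every $d$ atoms are linearly independent. A subspace of dimension $j<d$ contains at most $j$ atoms, and $(D-j)/(d-j)\ge D/d$. Hence $\sigma=D/d$, and a single extra atom already improves the order. By Proposition 3.3(a), any such improvement must activate more than $d$ output units on some 1-sparse input.

The synthetic experiments of Anonymous (2026) use $\mathbf D=\mathbf I$, so $\sigma=1$ and the order $1/T$ cannot be improved there. The image experiments use $d=1089$ and $D=1361$. A full-rank dictionary of this size has $\sigma\le1361/1089\approx1.25$, with equality in general position.

### 4.2 Common versus coordinate-specific scales

Let $d$ be a power of $4$, let $\mathbf H$ be a $d\times d$ Hadamard matrix, and set $\mathbf D=[\mathbf I,\ \mathbf H/\sqrt d]$. Each of the two bases has at least $d-\dim V$ atoms outside $V$, so $\sigma=2$. For every identifiable noiseless problem with this dictionary, the optimal error is $\Theta(B/T^2)$.

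The matrix $\sqrt d\,\mathbf D$ is integral. By Proposition 3.3(b), every network whose last layer has one common scale has error $\Omega(B/T)$. Coordinate-specific scales thus reduce the required timesteps from $\Omega(B/\epsilon)$ to $\Theta(\sqrt{B/\epsilon})$. The same common-scale barrier holds for every rational dictionary.

## 5 CONCLUSION

For identifiable noiseless problems, the best signal error of S-LISTA with free weights has exact order $T^{-\sigma}$. The resolution of one unit therefore need not determine the resolution of the reconstruction.

The theorems concern what the architecture can express as $T$ grows. The constructions use untied weights, large gains, exact arithmetic, and outputs that need not be sparse. Their constants may be large. We make no claim about trained networks at small $T$, or about the tied choice $\mathbf W^{(k)}=\beta\mathbf G$ beyond the lower bounds. Whether the logarithmic factor in Theorem 3.2 is necessary remains open.

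## REPRODUCIBILITY STATEMENT

No result relies on computation. Apart from standard linear algebra and volume estimates, the proofs use one external theorem, which is stated in Appendix A.3.

## AI USE STATEMENT

The results and text were produced by an AI system.

## A PROOFS FOR THE THEORETICAL ANALYSIS

We call $h=M/T$ the *step* of a unit. Its output is $h$ times an integer in $[-T,T]$, called its *count*. Define
$$\operatorname{trunc}(t)=\operatorname{sign}(t)\max\{\lceil|t|\rceil-1,0\}.$$
This odd function vanishes exactly on $[-1,1]$ and equals $n$ on $(n,n+1]$ for integers $n\ge1$. It satisfies $|\operatorname{trunc}(t)|\le|t|$ and $|t-\operatorname{trunc}(t)|\le1$.

**Lemma 1 (Exact count).** *With $\theta=0$, step $h$, and input $z$, the count of an SST-IF unit is $\operatorname{trunc}(z/h)$ clipped to $[-T,T]$.*

*Proof.* A drive $x\le0$ gives no spikes, and a drive $x>1$ gives $T$ spikes. For $0<x\le1$, induction shows that the potential lies in $(0,1]$ after every timestep. The final potential is $Tx$ minus the number of spikes, so that number is $\lceil Tx\rceil-1$. Apply this to $x=\pm z/(Th)$. □

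### A.1 LOWER BOUNDS

*Proof of Theorem 3.1(a).* Let $V$ attain (2), put $\rho=d-\dim V$, and let $\mathbf P$ project orthogonally onto $V^\perp$. Exactly $\sigma\rho$ atoms have nonzero projection. Choose atoms $\mathbf d_{i_1},\dots,\mathbf d_{i_\rho}$ whose projections form a basis of $V^\perp$.

Let $\mathbf h$ be the vector of last-layer steps, and let $\epsilon$ be the worst-case error on noiseless 1-sparse inputs. For $|t_\ell|\le B$, the signal $t_\ell\mathbf d_{i_\ell}$ is within $\epsilon$ of $\mathbf D\operatorname{diag}(\mathbf h)\mathbf n_\ell$ for an integer vector with $\|\mathbf n_\ell\|_\infty\le N$. Sum over $\ell$ and project. Every point of the parallelepiped
$$\Big\{\sum_{\ell=1}^\rho t_\ell\mathbf P\mathbf d_{i_\ell}:|t_\ell|\le B\Big\}$$
is then within $\rho\epsilon$ of a point $\mathbf{PD}\operatorname{diag}(\mathbf h)\mathbf n$ with $\mathbf n\in\mathbb Z^D$ and $\|\mathbf n\|_\infty\le\rho N$. There are at most $(3\rho N)^{\sigma\rho}$ such points. Comparing volumes in $V^\perp$ gives $cB^\rho\le(3\rho N)^{\sigma\rho}(\rho\epsilon)^\rho$, which proves the bound. The choice $N=T$ is always allowed. □

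*Proof of Proposition 3.3.* Use the noiseless signals $t\mathbf d_1$ with $|t|\le B$, and let $\epsilon$ be the error.

(a) Extend each independent set $J$ of atoms to a basis. Some coordinate of $\mathbf d_1$ in this basis is nonzero. Rescaling that coordinate gives a linear functional $\varphi_J$ with $\varphi_J(\mathbf d_1)=1$ that vanishes on all but at most one atom of $J$. On outputs with support $J$, the number $\varphi_J(\mathbf D\mathbf c^{(K)})$ takes at most $2T+1$ values and is within $C\epsilon$ of $t$. So $2^D(2T+1)$ intervals of length $2C\epsilon$ cover $[-B,B]$.

(b) Each coordinate of the reconstruction takes at most $2qDT+1$ values. One coordinate of $t\mathbf d_1$ ranges over an interval of length $2B\|\mathbf d_1\|_\infty$. Intervals of length $2\epsilon$ around those values must cover it. □

### A.2 TWO INSTRUCTIONS THAT S-LISTA CAN EXECUTE

Both upper bounds have hypotheses that imply $\mathbf g_j\ne\mathbf 0$ for all $j$, which we now assume.

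A *state* consists of counts $\mathbf n\in\mathbb Z^D$ and positive steps $\mathbf h$. It represents $\mathbf c=(h_jn_j)_j$ and has residual $\mathbf r=\mathbf y-\mathbf G\mathbf c$. A *program* specifies initial steps and a finite list of instructions, independently of $\mathbf y$. A *$\zeta$-run* starts from $\mathbf n=\mathbf 0$ and executes the instructions as follows, making any allowed choices.

- $\mathrm{Add}(i,\mathbf a,\mathbf v)$, for $\mathbf a\in\mathbb R^m$ and $\mathbf v\in\mathbb Z^D$, reads a *digit* $b=\operatorname{trunc}(\mathbf a^\top\mathbf r+p)$ with some $|p|\le\zeta$. It replaces $\mathbf n$ by $\mathbf n+b\mathbf v$ and then sets $n_i=0$.
- $\mathrm{Fit}(i,\mathbf w,h)$, for $\mathbf w^\top\mathbf g_i=1$, forms the *target* $t=c_i+\mathbf w^\top\mathbf r$. It sets $h_i=h$ and replaces $n_i$ by an integer satisfying $|t-hn_i|\le h/2+\zeta$.

The target does not depend on $c_i$. Thus Fit simply chooses a count $n_i$ for which the new residual satisfies $|\mathbf w^\top\mathbf r|\le h/2+\zeta$.

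A program is *safe* on a set of measurements if every $\zeta$-run satisfies $|b|\le T/2$ and $\|\mathbf n+b\mathbf v\|_\infty\le T/2$ at each Add, and $|t/h|\le T/2$ at each Fit.

**Lemma 2 (Simulation).** *Let $T\ge4$ and $\zeta>0$. Suppose a program of $P\ge1$ instructions is safe on a bounded set $\mathcal Y$. Then there is a network (1) of depth $2P$, with all thresholds zero, whose output on each $\mathbf y\in\mathcal Y$ is within $\zeta$ of the final vector of some $\zeta$-run.*

*Proof.* We choose $\kappa>0$ small, then $\tau>0$ small relative to $\kappa$, and then $H$ large relative to $1/\tau$. In this proof, implied constants may depend on the program, $T$, $\mathbf G$, and $\mathcal Y$, but not on $\kappa,\tau,H$.

Put $\lambda_k=(1-\tau)^k$. We show inductively that after an even number $k$ of layers, the network holds $\lambda_k\mathbf c$, where $\mathbf c$ is the vector of a $\zeta$-run after $k/2$ instructions. The *weight* of unit $j$ means column $j$ of the current matrix $\mathbf W$.

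*Holding a unit.* Give unit $j$ zero weight and multiply its step by $1-\tau$. Its new count is $\operatorname{trunc}(n_j/(1-\tau))=n_j$, since $|n_j|\le T$ and $\tau$ is small.

*Add.* In the first layer, hold all units $j\ne i$. Give unit $i$ weight $H\mathbf a$ and step $H$. Its count before clipping is
$$b=\operatorname{trunc}\big(\mathbf a^\top\mathbf r+O(\tau)+O(1/H)\big).$$
This is an allowed digit, so safety excludes clipping. The network's residual is now $-bH\mathbf g_i+O(1)$.

In the second layer, give each unit $j\ne i$ the weight $-\lambda_{k+1}h_jv_j\mathbf g_i/(H\|\mathbf g_i\|^2)$ and the step $\lambda_{k+2}h_j$. Its count is
$$\operatorname{trunc}\Big(\frac{n_j+bv_j+O(1/H)}{1-\tau}\Big)=n_j+bv_j.$$
Indeed, division by $1-\tau$ moves a nonzero integer outward by at least $\tau$, which dominates $O(1/H)$. A zero integer stays in the dead zone $[-1,1]$. Give unit $i$ zero weight and step $TH$, so its count is $\operatorname{trunc}(b/T)=0$. This zero output is a multiple of every step, so the invariant holds.

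*Fit.* Hold all units $j\ne i$ in both layers. Put $u=t/h$, and assume $u\ge0$ by symmetry. In both layers, the network's value of the target is $h(u+O(\tau))$.

In the first layer, give unit $i$ weight $\mathbf w$ and step $(1+\kappa)h$. Its count $n'$ satisfies $0\le n'\le T/2+1$ and
$$-O(\tau)\le x:=u-(1+\kappa)n'\le1+\kappa+O(\tau).$$
In the second layer, use weight $(2-(T+3)\kappa)\mathbf w$ and step $\lambda_{k+2}h$. The count is $\operatorname{trunc}(n'+f)$, where
$$f=\kappa n'+(2-(T+3)\kappa)x+O(\tau).$$
We have $f\le2-\kappa+O(\tau)<2$. Also $f\ge\kappa n'-O(\tau)$, so $f>0$ if $n'\ge1$, and $f>-1$ if $n'=0$. The count is therefore $n'$ when $f\le1$ and $n'+1$ otherwise. Since $f=2(u-n')+O(\kappa)$ and $-O(\kappa)\le u-n'\le1+O(\kappa)$, this count is within $1/2+O(\kappa)$ of $u$. It is an allowed choice for small $\kappa$.

Finally, $\|\lambda_{2P}\mathbf c-\mathbf c\|=O(\tau)\le\zeta$. □

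### A.3 CHOOSING THE SCALES

We use the transference theorem of Banaszczyk (1993). For a full-rank lattice in a $D$-dimensional Euclidean space, the covering radius times the length of a shortest nonzero vector of the dual lattice is at most $D/2$.

**Lemma 3 (Dense reconstructions).** *For $0<\alpha\le1$ there is $C_0=C_0(\mathbf D,\alpha)\ge1$ with the following property. For every real $N\ge C_0$ there is $\mathbf t\in[1,1+\alpha]^D$ such that each $\mathbf x\in\mathbb R^d$ with $\|\mathbf x\|\le N/C_0$ admits $\mathbf v\in\mathbb Z^D$ with*
$$\|\mathbf v\|_\infty\le N,\qquad\|\mathbf D\operatorname{diag}(\mathbf t)\mathbf v-\mathbf x\|\le C_0N^{1-\sigma}.$$

*Proof.* Here constants $C\ge1$ depend only on $\mathbf D$ and $\alpha$. Draw the $t_j$ independently and uniformly from $[1,1+\alpha]$. Put $\boldsymbol\Psi=\mathbf D\operatorname{diag}(\mathbf t)$, $R=N/D$, and $Q=c_0R^{\sigma-1}$, where $0<c_0\le1/3$ is fixed below. By taking $C_0$ large after fixing $c_0$, we may assume that $R$ is large and $QR\ge1$.

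Call $\mathbf t$ *bad* if there are $\mathbf k\in\mathbb Z^D\setminus\{\mathbf 0\}$ and $\boldsymbol\xi\in\mathbb R^d$ with
$$\|\boldsymbol\xi\|\le Q,\qquad|t_j\mathbf d_j^\top\boldsymbol\xi-k_j|\le1/R\quad(j\in[D]).\tag{4}$$
Given such a pair, let $J=\operatorname{supp}\mathbf k$ and $V=\operatorname{span}\{\mathbf d_j:j\notin J\}$. For $j\notin J$ we have $|\mathbf d_j^\top\boldsymbol\xi|\le1/R$, so the projection of $\boldsymbol\xi$ onto $V$ has norm at most $C/R$. For $j\in J$ we have $|\mathbf d_j^\top\boldsymbol\xi|\ge1/4$. Hence, for large $R$, the atoms outside $V$ are exactly those indexed by $J$. It follows that $\rho=d-\dim V\ge1$ and $|J|\ge\sigma\rho$.

For each such $J$, fix a $1/R$-net of the radius-$Q$ ball in $V^\perp$ with at most $(3QR)^\rho$ points. Some net point $\boldsymbol\xi'$ is within $C/R$ of $\boldsymbol\xi$, and so satisfies
$$|\mathbf d_j^\top\boldsymbol\xi'|\ge1/8,\qquad\operatorname{dist}(t_j\mathbf d_j^\top\boldsymbol\xi',\mathbb Z)\le C/R\quad(j\in J).$$
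Fix a net point satisfying the first condition. Then $t_j\mathbf d_j^\top\boldsymbol\xi'$ is uniform on an interval of length at least $\alpha/8$. The second condition thus has probability at most $C/R$ for each $j\in J$, independently. A union bound gives
$$\Pr(\mathbf t\text{ is bad})\le\sum_J(3c_0R^\sigma)^\rho(C/R)^{|J|}\le3c_0(2C)^D.$$
Choose $c_0$ to make this at most $1/2$, and fix a $\mathbf t$ that is not bad.

Equip $\mathbb R^D$ with the Euclidean norm $(Q^2\|\boldsymbol\Psi\mathbf z\|^2+\|\mathbf z\|^2/R^2)^{1/2}$. The dual norm of $\mathbf k$ is
$$\min\big\{(\|\boldsymbol\xi\|^2/Q^2+R^2\|\mathbf e\|^2)^{1/2}:\mathbf k=\boldsymbol\Psi^\top\boldsymbol\xi+\mathbf e\big\}.$$
Since (4) has no solution, this exceeds $1$ for every nonzero integer vector. By transference, $\mathbb Z^D$ has covering radius at most $D/2$.

Apply this to $\mathbf z=\operatorname{diag}(\mathbf t)^{-1}\mathbf D^\dagger\mathbf x$. It satisfies $\boldsymbol\Psi\mathbf z=\mathbf x$, and $\|\mathbf z\|\le N/2$ when $C_0\ge2\|\mathbf D^\dagger\|$. We obtain $\mathbf v\in\mathbb Z^D$ with $\|\mathbf v-\mathbf z\|\le DR/2=N/2$ and $\|\boldsymbol\Psi\mathbf v-\mathbf x\|\le D/(2Q)\le C_0N^{1-\sigma}$. □

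### A.4 PROOF OF THE OPTIMAL UPPER BOUND

Multiplying $\mathbf y$ and all scales by the same positive number multiplies the output of a zero-threshold network by that number. In both upper bounds we may therefore take $B=1$. We may also assume that $T$ exceeds a large constant and $\delta$ is below a small constant. Otherwise the one-layer network with zero weights satisfies the claim.

*Proof of Theorem 3.1(b).* There are finitely many supports, so (3) implies
$$\|\mathbf D\mathbf e\|\le C\|\mathbf G\mathbf e\|\qquad\text{whenever }\|\mathbf e\|_0\le2s.\tag{5}$$
Let $\mathcal Y=-\mathcal Y$ be the set of admissible measurements, and put $\mathbf w=\mathbf g_1/\|\mathbf g_1\|^2$.

Take $\mathbf t$ from Lemma 3 with $\alpha=1$ and $N=T/8$. Use the steps $h_j=\Lambda t_j/T$, where the constant $\Lambda$ is at least $8C_0s\max_j\|\mathbf d_j\|$ and at least $8\sup_{\mathcal Y}|\mathbf w^\top\mathbf y|$. Put $\boldsymbol\Phi=\mathbf D\operatorname{diag}(\mathbf h)$ and $\epsilon=C'T^{-\sigma}+\delta$ with a sufficiently large constant $C'\ge1$. By Lemma 3, every $\mathbf x$ with $\|\mathbf x\|\le s\max_j\|\mathbf d_j\|$ has a *code* $\mathbf v(\mathbf x)\in\mathbb Z^D$ such that
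$$\|\mathbf v(\mathbf x)\|_\infty\le T/8,\qquad\|\boldsymbol\Phi\mathbf v(\mathbf x)-\mathbf x\|\le\epsilon.$$
We may assume that $\epsilon$ is below any prescribed constant. The program has two stages, and the tolerance $\zeta$ is chosen to meet the requirements of both.

**Stage 1: all directions except $\mathbf d_1$.** We construct instructions after which
$$n_1=0,\qquad\|\mathbf n\|_\infty\le T/8,\qquad\mathbf x^\star-\boldsymbol\Phi\mathbf n=\xi\mathbf d_1+O(\epsilon)\quad\text{for some }|\xi|\le h_1T/8.\tag{6}$$
The instructions test thin caps of shrinking ellipsoids. The ellipsoids are elongated along $\mathbf g_1$, so that erasing unit $1$ does not trigger a later test.

Let $\boldsymbol\Pi=\mathbf I-\mathbf g_1\mathbf w^\top$, the orthogonal projection onto $\mathbf g_1^\perp$. For a constant $C_1\ge1$ fixed below, set
$$\mathbf F=\frac{\mathbf g_1\mathbf w^\top+\boldsymbol\Pi/\epsilon}{C_1},\qquad R=\max\Big\{3,\sup_{\mathcal Y}\|\mathbf F\mathbf y\|\Big\},\qquad\kappa=\frac{\epsilon^2}{7RC_1^2}.$$
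Then $\|\mathbf F^{-1}\|\le C_1$. Choose a $\kappa$-net of the shell $\{\mathbf p\in\mathbb R^m:2\le\|\mathbf p\|\le R\}$ that lies in the shell and has at most $(3R/\kappa)^m$ points.

For each net point $\mathbf p$, choose an admissible pair whose measurement is within $\epsilon$ of $\mathbf F^{-1}\mathbf p$, and let $\mathbf x_{\mathbf p}$ be its signal. If there is no such pair, put $\mathbf x_{\mathbf p}=\mathbf 0$. In order of nonincreasing $\|\mathbf p\|$, execute
$$\mathrm{Add}\big(1,\ \mathbf F^\top\mathbf p/\|\mathbf p\|^2,\ \mathbf v(\mathbf x_{\mathbf p})\big).$$
Require $\zeta\le\kappa/(2R^2)$. An instruction *fires* if its digit is nonzero. Until one fires, the state is zero and $\mathbf F\mathbf r=\mathbf z:=\mathbf F\mathbf y$.

Suppose $\|\mathbf z\|\ge2+2\kappa$. Then $\mathbf q=\mathbf z-2\kappa\mathbf z/\|\mathbf z\|$ lies in the shell. A net point $\mathbf p'=\mathbf q+\mathbf e$ with $\|\mathbf e\|\le\kappa$ has norm at least $\|\mathbf z\|-3\kappa$, and
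$$\langle\mathbf z-\mathbf p',\mathbf p'\rangle\ge\kappa\|\mathbf q\|-3\kappa^2\ge\kappa.$$
Hence $\langle\mathbf z,\mathbf p'\rangle/\|\mathbf p'\|^2\ge1+\kappa/R^2>1+\zeta$. The instruction at $\mathbf p'$ fires unless an earlier one has fired.

*If nothing fires*, it follows that $\|\mathbf z\|<3$, so $\|\boldsymbol\Pi\mathbf y\|\le3C_1\epsilon$. With $\xi=\mathbf w^\top\mathbf y$, we get $\|\mathbf G\mathbf c^\star-\xi\mathbf g_1\|=O(\epsilon)$. Since $s+1\le2s$, inequality (5) and the choice of $\Lambda$ give (6).

*Otherwise*, let $\mathbf p$ be the first point that fires, and let $\varsigma$ be the sign of its digit $b$. We have $\|\mathbf p\|\ge\|\mathbf z\|-3\kappa$. This follows from the ordering if $\|\mathbf z\|\ge2+2\kappa$, and from $\|\mathbf p\|\ge2$ if not. Firing implies $\varsigma\langle\mathbf z,\mathbf p\rangle\ge(1-\zeta)\|\mathbf p\|^2$, so
$$\|\varsigma\mathbf z-\mathbf p\|^2\le\|\mathbf z\|^2-\|\mathbf p\|^2+2\zeta R^2\le7\kappa R=(\epsilon/C_1)^2.$$
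In particular, $|\langle\mathbf z,\mathbf p\rangle|/\|\mathbf p\|^2\le3/2$, so $b=\varsigma$. Moreover, $b\mathbf y\in\mathcal Y$ is within $\epsilon$ of $\mathbf F^{-1}\mathbf p$. Thus $\mathbf x_{\mathbf p}$ comes from an admissible pair, and $\|\mathbf A(b\mathbf x^\star-\mathbf x_{\mathbf p})\|\le2\epsilon+2\delta$.

By (5), $\mathbf x^\star-b\boldsymbol\Phi\mathbf v(\mathbf x_{\mathbf p})=O(\epsilon)$, with a constant independent of $C_1$. After unit $1$ is erased, (6) holds with $\xi=bh_1v_1(\mathbf x_{\mathbf p})$. The residual is now $\xi\mathbf g_1+O(\epsilon)$ with $|\xi|\le\Lambda/4$, so $\|\mathbf F\mathbf r\|\le C/C_1$. Fix $C_1$ to make this at most $1$. Every later truncation in this stage has argument of modulus at most $1/2+\zeta<1$, and the state does not change again.

**Stage 2: the direction $\mathbf d_1$.** Write $u=\mathbf w^\top\mathbf r$ and
$$\mathbf e_\perp=\mathbf x^\star-\boldsymbol\Phi\mathbf n-u\mathbf d_1.$$
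By (6), $\mathbf e_\perp=O(\epsilon)$. This vector does not depend on $n_1$. It changes by $O(\epsilon)$ when a code of a multiple of $\mathbf d_1$ is added to or subtracted from $\mathbf n$. It therefore suffices to make $u=O(\epsilon)$ with at most one further firing.

Execute $\mathrm{Fit}(1,\mathbf w,h_1)$. Put $a=\|\mathbf A^\top\mathbf w\|$, $j_0=\lceil a\rceil+6$, and $j_1=\lceil h_1/\epsilon\rceil$. For $j=j_1,j_1-1,\dots,j_0$, execute the pair
$$\mathrm{Add}\big(1,\ \mathbf w/(j\epsilon),\ \mathbf v(j\epsilon\mathbf d_1)\big),\qquad\mathrm{Fit}(1,\mathbf w,h_1).$$
These codes exist because $j\epsilon\le h_1+\epsilon\le1$. Require $\zeta\le\min\{h_1/2,\epsilon/(4j_1)\}$. After the first Fit we have $|u|\le h_1\le j_1\epsilon$. If $j_1<j_0$, the list is empty and this bound suffices.

For one pair, let $u'$ be the value of $u$ at the counts $\mathbf n+b\mathbf v$, and let $u''$ be its value after the pair. Then $u''-u'\in h_1\mathbb Z$ and $|u''|\le h_1/2+\zeta$. Either $u''=u'$ or $|u'|\ge h_1/2-\zeta$. In both cases,
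$$|u''|\le|u'|+2\zeta.\tag{7}$$

Until a firing occurs, $|u|\le(j+2)\epsilon$ before pair $j$. Indeed, a zero digit gives $|u|\le j\epsilon(1+\zeta)$, and (7) then gives $|u''|\le(j+1)\epsilon$.

At the first firing we therefore have $b=\operatorname{sign}u$ and $|u-bj\epsilon|\le2\epsilon$, so $|u'|\le(2+a)\epsilon$. By (7), subsequent zero digits keep $|u|\le(3+a)\epsilon\le(j_0-3)\epsilon$. This bound forces each next digit to be zero. So at most one pair fires, and in all cases $|u|\le(j_0+1)\epsilon$ at the end. Hence $\mathbf x^\star-\boldsymbol\Phi\mathbf n=O(\epsilon)$.

**Safety and depth.** All digits lie in $\{0,\pm1\}$, and $|n_j|\le T/4$ for $j\ne1$. The first Fit target is $\xi+O(\epsilon)$, of modulus at most $h_1T/4$. The target changes only at the firing in Stage 2, by at most
$$h_1T/8+(j+a)\epsilon\le h_1(T/8+4).$$
Each Fit leaves $n_1$ within $1$ of its target divided by $h_1$. The program is thus safe for large $T$.

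Since $\epsilon\ge T^{-\sigma}$, the numbers $R$, $1/\kappa$, and $j_1$ are polynomially bounded in $T$. So is the length of the program. Lemma 2 gives the required network. □

### A.5 PROOF OF THE LOGARITHMIC-DEPTH BOUND

*Proof of Theorem 3.2.* Make the reductions at the start of Appendix A.4. Set
$$\alpha=\frac{1-\gamma}{8},\qquad\beta=\gamma+4\alpha=1-4\alpha,\qquad\nu=\mu s+2\alpha\in[2\alpha,1],\qquad\Delta=\frac8T.$$
For $\ell\in\mathbb Z$, put $\eta_\ell=\beta^\ell\Delta/2$ and $E_\ell=\eta_\ell/\nu$. Let $\ell_0<0$ be the largest integer with $E_{\ell_0}\ge1$. Put
$$L=\Big\lceil\frac{\sigma\log T}{\log(1/\beta)}\Big\rceil,\qquad N=\frac{\alpha T}{8sL}.$$

Take $\mathbf t$ from Lemma 3 for these $\alpha$ and $N$, and let $\boldsymbol\Phi=\Delta\mathbf D\operatorname{diag}(\mathbf t)$. For $\ell\ge1$ and $i\in[D]$, apply the lemma to $\eta_\ell\mathbf d_i/\Delta$. This gives $\mathbf v_{\ell,i}\in\mathbb Z^D$ with
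$$\|\mathbf v_{\ell,i}\|_\infty\le N,\qquad\|\boldsymbol\Phi\mathbf v_{\ell,i}-\eta_\ell\mathbf d_i\|\le\epsilon_0:=C_0\Delta N^{1-\sigma}.$$
Define $\epsilon_1=(sL/\alpha)\epsilon_0=C_0N^{-\sigma}$ and
$$\epsilon=T^{-\sigma}+\max_i\big(\|\mathbf A^\top\mathbf w_i\|\epsilon_1+\|\mathbf w_i\|\delta\big)=O\big((\log T/T)^\sigma+\delta\big).$$

**The program.** Take $\zeta=\epsilon$. Run the levels $\ell=\ell_0,\ell_0+1,\dots$ for as long as
$$3\epsilon\le\alpha\eta_\ell.\tag{8}$$
Every executed level has $\ell\le L$, because $\epsilon\ge T^{-\sigma}$. At level $\ell$, visit $i=1,\dots,D$ in turn.

- If $\ell\le0$, execute $\mathrm{Fit}(i,\mathbf w_i,2\eta_\ell t_i)$.
- If $\ell\ge1$, execute $\mathrm{Add}(i,\mathbf w_i/\eta_\ell,\mathbf v_{\ell,i})$ and then $\mathrm{Fit}(i,\mathbf w_i,\Delta t_i)$.

After level $0$, the steps are $\Delta t_i$, so $\mathbf D\mathbf c=\boldsymbol\Phi\mathbf n$.

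**The invariant.** Define an auxiliary vector $\widehat{\mathbf c}$, which equals $\mathbf c$ through level $0$. At a later visit with digit $b$, increase $\widehat c_i$ by $b\eta_\ell$. Let $S=\operatorname{supp}\mathbf c^\star$. We prove by induction over visits that:

1. The vector $\widehat{\mathbf c}$ is supported in $S$. During level $\ell$, its coordinate errors relative to $\mathbf c^\star$ are at most $E_{\ell+1}$ for visited indices and at most $E_\ell$ for the others.
2. Digits vanish for $i\notin S$ and have modulus at most $1/\alpha$ for $i\in S$.
3. A visit at a level $\ell\ge1$ changes $\mathbf n$ by exactly $b\mathbf v_{\ell,i}$.

These hold initially because $E_{\ell_0}\ge1$. By claim 2, the moduli of the digits sum to at most $sL/\alpha$. Claim 3 then gives $\|\mathbf D\mathbf c-\mathbf D\widehat{\mathbf c}\|\le\epsilon_1$ between visits.

Consider a visit to $i$, and write $E=E_\ell$ and $\eta=\eta_\ell\le E$. By the induction hypothesis,
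$$\mathbf w_i^\top\mathbf r=c_i^\star-\widehat c_i+\chi,\qquad|\chi|\le\begin{cases}\mu(s-1)E+\epsilon,&i\in S,\\ \mu sE+\epsilon,&i\notin S.\end{cases}\tag{9}$$
By (8), $\mu sE+\epsilon=\eta-2\alpha E+\epsilon<\eta-\epsilon$.

*Levels $\ell\le0$.* The Fit target is $c_i^\star+\chi$, and half the step lies in $[\eta,(1+\alpha)\eta]$. If $i\notin S$, the target has modulus below $\eta-\zeta$, so zero is the only allowed count. If $i\in S$, the new coordinate error is at most
$$(1+\alpha)\eta+\mu(s-1)E+2\epsilon\le(\gamma+4\alpha)E=E_{\ell+1}.$$

*Levels $\ell\ge1$.* Here $\eta\le1$, so $\eta\zeta\le\epsilon$ and
$$|\mathbf w_i^\top\mathbf r-b\eta|\le\eta+\epsilon.\tag{10}$$
If $i\notin S$, then (9) gives $|\mathbf w_i^\top\mathbf r|+\eta\zeta<\eta$, so $b=0$. If $i\in S$, then (9) and (10) bound the new error of $\widehat c_i$ by $\eta+\mu(s-1)E+2\epsilon\le E_{\ell+1}$. Also
$$|b|\le\frac{E+\mu(s-1)E+2\epsilon}{\eta}\le\frac2\nu\le\frac1\alpha.$$

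It remains to check that Fit restores the erased count. Let $\mathbf r'$ be the residual at the counts $\mathbf n+b\mathbf v_{\ell,i}$. By (10) and $|b|\epsilon_0\le\epsilon_1$, we have $|\mathbf w_i^\top\mathbf r'|\le\eta+2\epsilon$. Hence
$$|\mathbf w_i^\top\mathbf r'|+\zeta\le(1+\alpha)\eta\le(1+\alpha)\beta\Delta/2<\Delta t_i/2.$$
Every other choice of the $i$-th count shifts $\mathbf w_i^\top\mathbf r'$ by a nonzero multiple of $\Delta t_i$ and violates the Fit condition. This proves claim 3 and closes the induction.

**Error, safety, and depth.** At the first level that violates (8), we have $E_\ell<3\epsilon/(\alpha\nu)$. Claim 1 gives
$$\|\mathbf D\mathbf c-\mathbf x^\star\|\le\epsilon_1+O(\epsilon)=O\big((\log T/T)^\sigma+\delta\big).$$
If no level is executed, this bound holds for the zero network.

Through level $0$, each target divided by its step has modulus at most $T/8+1/2$, and each count has modulus at most $T/8+2$. Later visits change each count by at most $(sL/\alpha)N=T/8$ in total. Their targets, divided by the step, lie within $1/2$ of the restored count. The program is therefore safe for large $T$.

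Lemma 2 gives a network of depth at most $4D(|\ell_0|+1+L)=O(\log T)$ and adds $O(\epsilon)$ to the error. □
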